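# A short proof of stabilization and emergence tracking for a reduced age-structured mosquito model, with corrected statements for the full model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bargo and Simporé state global stabilization and emergence tracking theorems for an age-structured mosquito model controlled through its aquatic stage. Their proofs concern a reduced model, made of a scalar differential equation and renewal equations. For that model we obtain both results from one estimate, proved by averaging and an explicit barrier, with no Lyapunov functional and without their condition on the kernels. Their stabilizing control works exactly when the aquatic competition coefficient has infinite time integral. Their tracking control works exponentially when its feedforward part stays a positive distance from the saturation bounds. The reduced model is not equivalent to the full one, for which we show that the stated theorems are false. If natural mortality and fertility depend only on age and adult competition is bounded away from zero, the same two lemmas lead to corrected statements for the full model, with a different, unsaturated feedback. All convergence results concern data at finite logarithmic distance from the target.

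## 1. Introduction

Larval control reduces a mosquito population by acting on its aquatic stage. Bargo and Simporé [1] describe such an intervention by an additional death rate in an age-structured model with aquatic, female and male compartments. They state that this rate can stabilize a steady state [1, Theorems 4.1 and 4.3]. Their main result [1, Theorem 4.4] is that it can make the emergence of adults follow a prescribed trajectory. All references to [1] are to its arXiv version.

Their method comes from the control of a single population. There, an age-independent death rate factors out of the equation [3], leaving a scalar equation and a renewal equation. Lyapunov functionals for this pair were constructed in [5, 8] under a condition on the birth kernel, and self-competition was considered in [7]. It is remarked in [8] that the kernel condition serves only to construct the functionals. The closest argument to ours is [6], which stabilizes one population by sampled feedback without a Lyapunov functional, by quoting the strong ergodic theorem.

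The proofs in [1] first replace the full model by a reduced model of this type. They then use an adjoint eigenfunction, the kernel condition, three Lyapunov functions and several quoted lemmas. We replace this analysis by two elementary lemmas. The first is Doeblin's classical overlap argument, which has been applied to renewal equations in [2, 4]. The second compares a scalar unknown with one explicit function. The whole argument is Section 6.1. It uses nothing beyond Picard iteration and Gronwall's inequality, and it gives stabilization as the zero-gain case of tracking.

**We do not prove the theorems of [1] as literally stated, because in that form they are false.** The passage to the reduced model is invalid, and for the full model the announced tracking estimate can fail under every control. We prove the theorems for the reduced model, with two nondegeneracy conditions that the proofs in [1] also need and that cannot simply be omitted. For the full model we prove corrected results with another feedback, under the restrictions listed in Theorem 4.5.

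**Section 2** recalls the model and **Section 3** its reduction. **Section 4** states the results, **Section 5** treats well-posedness, and **Section 6** gives the proofs. **Section 7** contains explicit examples, and **Section 8** concludes. The appendices concern only the full model.

## 2. Problem setting

Let $I,F,M$ be the densities of aquatic individuals, females and males, at age $a\in(0,A)$ and time $t\ge0$. Write
$$N_X=\int_0^AX\,da,\qquad y=\int_0^AwI\,da,\qquad m=\int_0^A\lambda M\,da,\qquad c(t)=\frac{\Gamma(t)\gamma(t)}{K(t)}.$$
The output $y$ is the emergence. With control $P(t)$ and sex ratio $r\in(0,1)$, the *full model* of [1] is
$$
\begin{cases}
(\partial_t+\partial_a)I=-\big[\mu(a,N_I)-\Gamma+cN_I+P\big]I,\\
(\partial_t+\partial_a)X=-\big[\mu_X(a)+\gamma N_X\big]X,\qquad X=F,M,\\
I(0,t)=\int_0^A\beta(a,m)F\,da,\quad F(0,t)=ry,\quad M(0,t)=(1-r)y .
\end{cases}\tag{2.1}
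$$
We always assume the following.

- **(H1)** $\Gamma,\gamma,K\in L^\infty(\mathbb R_+)$ are nonnegative, and $\inf K>0$.
- **(H2)** The death rates are nonnegative and locally integrable on $[0,A)$.
- **(H3)** $w$ and $\beta(\cdot,m)$ are nonnegative and bounded.

Our statements about (2.1) itself also use the next assumption, which holds in the simulations of [1].

- **(H0)** $\mu$ and $\beta$ depend only on $a$.

Solutions are nonnegative, continuous in time with values in $L^1(0,A)$, and understood along characteristics. Suprema and infima are essential ones.

## 3. Preliminary

As in [1], fix a positive steady state $(I^*,F^*,M^*)$ associated with constants $\Gamma^*,\gamma^*,K^*>0$ and $P^*$. With $\mu_I=\mu(\cdot,N_I^*)$, it has the form
$$X^*(a)=X^*(0)\,e^{-\zeta_Xa-\int_0^a\mu_X},$$
where $\zeta_I=c^*N_I^*+P^*-\Gamma^*$, $\zeta_F=\gamma^*N_F^*$ and $\zeta_M=\gamma^*N_M^*$. The functions
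$$g_I=wI^*/y^*,\qquad g_F=\beta(\cdot,m^*)F^*/I^*(0)$$
are bounded probability densities on $(0,A)$, which we extend by zero. Put
$$R_I=\zeta_I+\Gamma-P-cN_I,\qquad R_F=\zeta_F-\gamma N_F,\qquad R_M=\zeta_M-\gamma N_M .$$
Under (H0), the ratios $u_X=X/X^*$ turn (2.1) into
$$
\begin{gathered}
(\partial_t+\partial_a)u_X=R_X(t)\,u_X,\\
u_I(0,t)=\int_0^Ag_Fu_F\,da,\qquad u_F(0,t)=u_M(0,t)=\int_0^Ag_Iu_I\,da .
\end{gathered}\tag{3.1}
$$

The *reduced model* is [1, (3.10)–(3.13)], written with $x_X=1+\psi_X$:
$$X(a,t)=X^*(a)\,e^{\eta(t)}x_X(t-a),\qquad \eta'=R_I,\tag{3.2}$$
$$x_I=g_F*x_F,\qquad x_F=x_M=g_I*x_I\qquad(t\ge0).\tag{3.3}$$
The initial densities determine the *histories*, that is, the values of $x_X$ on $(-A,0)$. This is up to a common factor, which can be moved into $e^\eta$. In [1, (3.11)] the factors $F^*,I^*$ are repeated although the kernels already contain them. We treat this as a misprint.

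The estimates in [1, Remark 4.2 and (6.36)] actually use the *scalar version* of (3.3), in which $x_I=x_F=x_M$ and $g_I$ is replaced by $g_F$. Our results on the reduced model hold for both versions.

**Remark 3.1.** Under (H0), the reduced model is (3.1) with $R_F$ and $R_M$ replaced by $R_I$. It therefore lets the control act on adults too. The equivalence asserted in [1, Lemma 3.2] rests on deducing three pointwise equations from a single scalar identity [1, Appendix A]. Proposition 4.4 shows that the equivalence is false.

Given target densities $X_d$, we measure the error by
$$\Delta_X(t)=\Big\|\ln\frac{X(\cdot,t)}{X_d(\cdot,t)}\Big\|_\infty,\qquad \Delta=\max(\Delta_I,\Delta_F,\Delta_M).$$
*Globally asymptotically stable* means Lyapunov stable for $\Delta$, with $\Delta(t)\to0$ whenever $\Delta(0)<\infty$. All our estimates use the $\mathcal K_\infty$ function
$$\kappa(\xi)=3\big[\exp\big(4(e^{2\xi}-1)\big)-1\big].$$

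## 4. Main results

The stabilizing control of [1] is
$$P_0=P^*+\Gamma-\Gamma^*+N_I^*(c^*-c)=\zeta_I+\Gamma-cN_I^* .$$

**Theorem 4.1 (stabilization, reduced model).** *With $P=P_0$, the steady state of the reduced model is globally asymptotically stable if and only if $\int_0^\infty c=\infty$. If $\inf c>0$, the convergence is exponential.*

For tracking, let $y_d>0$ be locally absolutely continuous, and set
$$X_d=X^*y_d/y^*,\qquad b=cN_{I_d},\qquad P_{FF}=\zeta_I+\Gamma-y_d'/y_d-b .$$
Let $\alpha\ge0$, and let $P_{\min},P_{\max}$ be constants, possibly infinite, such that
$$\delta(t):=\min\big(P_{\max}-P_{FF}(t),\,P_{FF}(t)-P_{\min}\big)\ge0 .$$
The tracking control of [1] is
$$P=\operatorname{sat}\big(P_{FF}+\alpha\ln(y/y_d)\big),\tag{4.1}$$
where $\operatorname{sat}$ is the projection onto $[P_{\min},P_{\max}]$.

**Theorem 4.2 (tracking, reduced model).** *There is $\sigma>0$, depending only on $g_I$ and $g_F$, with the following property. Whenever $\Delta(0)<\infty$, the reduced model with control (4.1) has a unique global solution, and*
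$$\Delta(t)\le\kappa(\Delta(0))\exp\Big(-\int_0^t\min\Big\{\sigma,\frac{b+\min(\alpha,\delta)}2\Big\}\,d\tau\Big).\tag{4.2}$$
*In particular, if $\alpha>0$ and $\inf\delta>0$, then*
$$\Big\|\ln\frac{I(\cdot,t)}{I_d(\cdot,t)}\Big\|_\infty\le e^{-Lt/4}\,\kappa(\Delta(0)),\qquad L=\min(4\sigma,\,2\alpha,\,2\inf\delta).\tag{4.3}$$

**Remark 4.3 (comparison with [1]).** Neither the kernel condition [1, (H6)] nor the smallness condition [1, (4.9)] on $y_d$ is needed.

(a) In the scalar version $\Delta=\Delta_I$, so (4.3) is exactly the estimate of [1, Theorem 4.4]. In the coupled version the right side must involve the females. Indeed, $I=I_d$ and $F=2F_d$ at time $0$ produce an aquatic error at once.

(b) If the condition $P_{FF}+P_{FB}\in(P_{\min},P_{\max})$ in [1, (4.10)] means that saturation never occurs, take infinite bounds. Then (4.3) holds for every $y_d$. With saturation, [1, (4.11)] gives $\inf\delta>0$ as soon as $\inf y_d>0$. The rate in [1, (6.44), (6.49)] is itself at most $2\inf\delta$. Section 7 shows that convergence can fail when $\inf\delta=0$.

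(c) The proof of [1, Theorem 4.3] uses $K^2<\Gamma\gamma$ [1, (6.8)], which implies $\inf c>0$. The other assertions of that theorem are immediate. The control $P_0$ is bounded by (H1), and $P_0>0$ is one of the conditions defining the set $\mathcal A$ there.

We now turn to the full model.

**Proposition 4.4 (obstructions).** *Assume (H0), and consider (2.1) with any locally integrable control.*

1. *Let $y_d>0$ be a constant with $rA\|\gamma\|_\infty y_d<\zeta_F$, and let $I_d=I^*y_d/y^*$. Then no solution satisfies $\Delta_I(t)\to0$.*
2. *If $\gamma\ne\gamma^*$ on a set of positive measure, then $(I^*,F^*,M^*)$ is not a solution. If $\gamma$ is also periodic, no solution converges to it in the distance $\Delta$.*

So the target must be changed. Call $(I_d,F_d,P_d)$ an *admissible reference* if it solves the $I$ and $F$ equations of (2.1), including their boundary conditions, and if $P_d$, $\ln(I_d/I^*)$ and $\ln(F_d/F^*)$ are bounded. Its output is $y_d=\int_0^AwI_d\,da$. We use the feedback
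$$P=P_d-c\,(N_I-N_{I_d})+\gamma\,(N_F-N_{F_d}).\tag{4.4}$$

**Theorem 4.5 (full model).** *Assume (H0) and $\inf\gamma>0$.*

1. *For each admissible reference there is $\nu>0$ with the following property. If $\xi=\max(\Delta_I(0),\Delta_F(0))<\infty$, the $I$ and $F$ equations with feedback (4.4) have a unique global solution, and*
$$\max\big(\Delta_I(t),\,\Delta_F(t),\,|\ln(y(t)/y_d(t))|\big)\le\kappa(\xi)e^{-\nu t}.$$
*The control is bounded on $\mathbb R_+$, with a bound depending on $\xi$. It is positive if $\inf P_d>0$ and $\xi$ is small enough.*
2. *If $w$ has bounded variation, every $y_d$ such that $\ln y_d$ is bounded and Lipschitz is the output of an admissible reference.*
3. *If $\gamma\equiv\gamma^*$, then $(I^*,F^*,P_0)$ is admissible, and (4.4) makes $(I^*,F^*,M^*)$ globally asymptotically stable.*

## 5. Well-posedness

The renewal systems (3.3) and (6.1) below are linear Volterra systems with bounded kernels, and they do not involve the control. Picard iteration gives a unique locally bounded solution. By Lemma 6.1, it stays between the positive bounds of its histories.

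Once the $x_X$ are known, each closed loop considered here is a scalar equation for $\eta$. Its right side is locally integrable in $t$ and locally Lipschitz in $\eta$, so it has a unique maximal solution. Lemma 6.2 bounds $\eta$, so this solution is global.

For Theorem 4.5 we also need an adult equation with prescribed emergence. Let $X\in\{F,M\}$. Put $B=y/y^*$ for $t\ge0$ and $B(-a)=u_X(a,0)$, and suppose that $\ln B$ is bounded. With $R_X=0$ for $t<0$, integration along characteristics gives
$$u_X(a,t)=B(t-a)\exp\int_{t-a}^tR_X .\tag{5.1}$$
In terms of $E(t)=\exp(-\int_0^tR_X)$, the relation $R_X=\zeta_X-\gamma N_X$ becomes
$$E'=-\zeta_XE+\gamma\int_0^AX^*(a)\,(BE)(t-a)\,da,\qquad E=1\ \text{ on }(-A,0].$$
This linear equation has a unique global solution, which is positive. Since $R_X\le\zeta_X$, formula (5.1) bounds $u_X$ from above. Hence $N_X$ and $R_X$ are bounded, and so is $\ln u_X$.

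## 6. Proof of the main results

### 6.1. Proof of Theorem 4.1 & Theorem 4.2

Let $k_I(t,\cdot)$ and $k_F(t,\cdot)$ be jointly measurable probability densities with $\theta g_X\le k_X\le g_X/\theta$, for some $\theta\in(0,1]$. For $t\ge0$, consider
$$x_I(t)=\int_0^Ak_F(t,a)\,x_F(t-a)\,da,\qquad x_F(t)=x_M(t)=\int_0^Ak_I(t,a)\,x_I(t-a)\,da.\tag{6.1}$$
The reduced model has $k_X=g_X$. For its scalar version, replace $g_I$ by $g_F$ and take equal histories. The component $x_M$ is passive and may be omitted.

**Lemma 6.1 (averaging).** *There is $\sigma=\sigma(g_I,g_F,\theta)>0$ with the following property. If the histories take values in a compact interval $J$, then so do the $x_X$, and for some $\ell\in J$,*
$$|x_X(t-a)-\ell|\le4|J|e^{-\sigma t}\qquad(t\ge0,\ 0<a<A).$$

*Proof.* Suppose $x_I,x_F\le C$ on $(s-A,s)$, where $s\ge0$. For $t\ge s$, the function $f=\max(x_I-C,x_F-C,0)$ satisfies $f(t)\le\max_X\|k_X\|_\infty\int_s^tf$. So it vanishes, by Gronwall's inequality. Lower bounds persist in the same way. Hence the $x_X$ stay in $J$.

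For $s\ge0$, bounds for $x_I$ on $[s,s+2A]$ pass to $x_F$ on $[s+A,s+2A]$, and therefore persist. Thus the oscillation $\omega(s)$ of $x_I$ on $[s,\infty)$ equals its oscillation on $[s,s+2A]$.

The density $g=g_I*g_F$ is continuous, so it is positive on some interval $(a_1,a_2)$. Then $g^{*n}$ is continuous and positive on $(na_1,na_2)$. Fix $n$ and $\varepsilon>0$ such that $\theta^{2n}g^{*n}\ge\varepsilon$ on an interval of length $4A$. Put $T=2nA$ and $q=1-2A\varepsilon\in[\frac12,1)$. Applying (6.1) $2n$ times gives
$$x_I(t)=\int_{t-T}^th_t(\tau)\,x_I(\tau)\,d\tau\qquad(t\ge T),$$
where $h_t$ is a probability density and $h_t(\tau)\ge\theta^{2n}g^{*n}(t-\tau)$.

For $t,t'\in[s+T,s+T+2A]$, the densities $h_t$ and $h_{t'}$ are supported in $[s,\infty)$. Both are at least $\varepsilon$ on a common interval of length $2A$. This common mass cancels in $x_I(t)-x_I(t')$, so
$$\omega(s+T)\le q\,\omega(s).$$
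Define $\sigma$ by $e^{-\sigma T}=q$. Then $\omega(s)\le2|J|e^{-\sigma s}$, so $x_I$ has a limit $\ell\in J$. Note also that $e^{2\sigma A}\le2$.

For $t\ge2A$, the number $x_X(t-a)$ is a value, or an average of values, of $x_I$ on $[t-2A,\infty)$. It is therefore within $\omega(t-2A)\le4|J|e^{-\sigma t}$ of $\ell$. For $t<2A$, the trivial bound $|J|$ suffices. ∎

**Lemma 6.2 (barrier).** *Let the histories in (6.1) take values in $[e^{-\xi},e^{\xi}]$. Let $\eta$ be locally absolutely continuous on $[0,t_*)$ with $\eta(0)=0$, and put $z_X(a,t)=\eta(t)+\ln x_X(t-a)$. Let $\rho\ge0$ be measurable. Suppose that for almost every $t$, every $s\ge0$ and either sign,*
$$\pm z_X(\cdot,t)\ge s\ \text{ for all }X\quad\Longrightarrow\quad\pm\eta'(t)\le-\rho(t)(1-e^{-s}).\tag{6.2}$$
*Then $\|z_X(\cdot,t)\|_\infty\le\kappa(\xi)e^{-\Lambda(t)}$ on $[0,t_*)$, where $\Lambda(t)=\int_0^t\min(\sigma,\rho/2)$.*

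*Proof.* Put $S_0=4(e^{2\xi}-1)$ and
$$S(t)=\ln\big(1+(e^{S_0}-1)e^{-\Lambda(t)}\big),\qquad\text{so that}\qquad S'=-\min(\sigma,\rho/2)\,(1-e^{-S}).$$
Since $S'\ge-\sigma S$, we have $S(t)\ge S_0e^{-\sigma t}$. Let $v=\eta+\ln\ell$. The logarithm is $e^\xi$-Lipschitz on $[e^{-\xi},e^\xi]$, so Lemma 6.1 gives
$$|z_X-v|\le S_0e^{-\sigma t}\le S .$$
Wherever $\pm v>2S$, we therefore have $\pm z_X\ge S$, and (6.2) gives $\pm v'\le2S'$. So $(\pm v-2S)^+$ is nonincreasing. It vanishes at $t=0$, because $|\ln\ell|\le\xi\le2S_0$. Hence $|v|\le2S$, and $|z_X|\le3S\le\kappa(\xi)e^{-\Lambda}$. ∎

*Proof of Theorem 4.2.* Replace $\eta$ by $\eta-\ln(y_d/y^*)$, and move its initial value into the histories. Then $z_X=\ln(X/X_d)$, the histories lie in $[e^{-\xi},e^\xi]$ with $\xi=\Delta(0)$, and
$$\eta'=-(P-P_{FF})-b\,(N_I/N_{I_d}-1).\tag{6.3}$$
Suppose $\pm z_I\ge s\ge0$. Integrating in age gives $\pm\ln(y/y_d)\ge s$ and $\pm(N_I/N_{I_d}-1)\ge1-e^{-s}$. By (4.1),
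$$\pm(P-P_{FF})\ge\min(\alpha s,\delta)\ge\min(\alpha,\delta)\,(1-e^{-s}).$$
So (6.2) holds with $\rho=b+\min(\alpha,\delta)$, and Lemma 6.2 gives (4.2). ∎

*Proof of Theorem 4.1.* Take $y_d=y^*$, $\alpha=0$ and infinite saturation bounds. Then $P=P_0$ and $b=cN_I^*$. Since $b$ is bounded, (4.2) gives both the sufficiency and the exponential rate.

Conversely, for the solutions with $x_X\equiv1$, equation (6.3) reads $(e^{-\eta}-1)'=-b\,(e^{-\eta}-1)$. If $\int_0^\infty c<\infty$ and $\eta(0)\ne0$, then $\eta$ does not tend to $0$. ∎

### 6.2. Proof of Proposition 4.4

The boundary values in (3.1) are continuous in time. So for $t\ge A$ each $u_X(\cdot,t)$ is continuous on $[0,A)$, and $\Delta_X(t)$ controls its value at every age, including $a=0$.

(1) Suppose $\Delta_I\to0$. Then $y(t)\to y_d$ and $u_I(0,t)\to y_d/y^*$. Since $F(a,t)\le ry(t-a)$ for $t\ge A$, we have $\limsup N_F\le rAy_d$. Hence $R_F\ge\varepsilon$ for some $\varepsilon>0$ and all large $t$. For large $t$, (3.1) then gives
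$$u_I(0,t)\ge\int_0^Ag_F(a)\,e^{\varepsilon a}\,\frac{y(t-a)}{y^*}\,da .$$
In the limit, $1\ge\int_0^Ag_F(a)e^{\varepsilon a}\,da>1$, a contradiction.

(2) If $u_F\equiv1$, then $0=R_F=(\gamma^*-\gamma)N_F^*$ almost everywhere. If only $\Delta_F\to0$, then $N_F\to N_F^*$ and
$$\int_t^{t+a}R_F=\ln\frac{u_F(a,t+a)}{u_F(0,t)}\longrightarrow0 .$$
So $\int_t^{t+a}(\gamma^*-\gamma)\to0$ for every $a\in(0,A)$. For periodic $\gamma$ this forces $\gamma=\gamma^*$ almost everywhere. ∎

### 6.3. Proof of Theorem 4.5

(1) The feedback (4.4) is chosen so that $U_I=I/I_d$ and $U_F=F/F_d$ have the same growth rate:
$$(\partial_t+\partial_a)U_X=-\gamma\,(N_F-N_{F_d})\,U_X,\qquad X=I,F.$$
Their boundary conditions are $U_I(0,t)=\int_0^Ak_FU_F\,da$ and $U_F(0,t)=\int_0^Ak_IU_I\,da$, where
$$k_F=\beta F_d/I_d(0,t),\qquad k_I=wI_d/y_d .$$
These are probability densities. If $D$ bounds $|\ln(I_d/I^*)|$ and $|\ln(F_d/F^*)|$, they satisfy the assumptions of Section 6.1 with $\theta=e^{-2D}$.

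The factorization $U_X=e^{\eta(t)}x_X(t-a)$ is now exact, with $x$ solving (6.1) and
$$\eta'=-\gamma N_{F_d}\,(N_F/N_{F_d}-1),\qquad\eta(0)=0 .$$
Condition (6.2) holds with the constant $\rho=e^{-D}N_F^*\inf\gamma$. Lemma 6.2 gives the estimate with $\nu=\min(\sigma,\rho/2)$, since $|\ln(y/y_d)|\le\Delta_I$. The assertions on $P$ follow from
$$|P-P_d|\le e^D\big(\|c\|_\infty N_I^*+\|\gamma\|_\infty N_F^*\big)\big(\exp(\kappa(\xi)e^{-\nu t})-1\big).$$

(2) See Appendix A.

(3) If $\gamma\equiv\gamma^*$ and $P=P_0$, all the $R_X$ vanish at the steady state. So the reference is admissible, and (1) applies to $I$ and $F$. The males are treated in Appendix B. ∎

## 7. Examples

Take $A=1$, $r=\frac12$, $\lambda=1$ and
$$\mu=\mu_F=\mu_M=\frac1{1-a},\quad\beta=e,\quad w=2e,\quad\Gamma=\tfrac32,\quad\gamma=1,\quad K=\tfrac34,\quad P^*=\tfrac12 .$$
Then $I^*=F^*=M^*=(1-a)e^{1-a}$ is a steady state, with $N_X^*=\zeta_X=1$, $c=2$ and $y^*=2e$.

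The hypotheses (H1)–(H3) and (6.8) of [1] hold. So does its kernel condition (H6). Indeed, $g=g_I=g_F=I^*$ decreases, so $G(a)=\int_a^1g\le g(a)$ and $\int_0^1|g-G|=1-\int_0^1G<1$.

Choose $\alpha=2$, $P_{\min}=0$ and $P_{\max}=\frac72$. Then $b=y_d/e$, and the conditions [1, (4.9), (4.11)] read $b\le1$ and $\delta\ge b$.

**Failure for the full model.** For $y_d\equiv1$ we have $b=1/e$ and $\delta=1+1/e$, so both conditions hold. But $rA\gamma y_d=\frac12<\zeta_F$. By Proposition 4.4, the estimate of [1, Theorem 4.4] fails for every initial state with $\Delta_I(0)<\infty$, whatever the control.

**Failure for the reduced model when $\inf\delta=0$.** For $y_d=e^{-t}$ we have $\delta=b=e^{-1-t}$, so both conditions hold again. Take $x_X\equiv1$ and $\eta(0)=1$ in (6.3). Since $P-P_{FF}\le b$, we get $\eta'\ge-be^\eta$. Hence
$$e^{-\eta(t)}\le e^{-1}+\int_0^\infty b=2/e<1,$$
and the error $\Delta_I=|\eta|$ does not tend to $0$.

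## 8. Conclusion and outlook

In the reduced model, averaging flattens the age profile whatever the control. The control then only has to push the common amplitude in the right direction, which is condition (6.2). In the full model, under (H0) and $\inf\gamma>0$, the same proof works once the feedback gives the aquatic and female errors equal growth rates. That feedback requires measuring $N_I$ and $N_F$, and it is not saturated. We leave open global tracking for the full model under prescribed control bounds, and the case where $\mu$ depends on $N_I$ or $\beta$ on $m$.

## Appendix A. Proof of Theorem 4.5(2)

Let $Y=y_d/y^*$. Solve the female equation as in Section 5, with $B=Y$ on $[0,\infty)$ and $B=1$ on $(-A,0)$. Then $\ln u_F$ is bounded. So the continuous function $Q=Y^{-1}\int_0^Ag_Fu_F\,da$ takes values in some $[Q_-,Q_+]\subset(0,\infty)$.

Let $x$ solve $x=Q\cdot(g_I*x)$ for $t\ge0$, with history $1$. It is continuous on $[0,\infty)$, and it is positive because it cannot have a first zero. Define
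$$u_I(a,t)=Y(t)\,\frac{x(t-a)}{(g_I*x)(t)},\qquad R=\big(\ln Y-\ln(g_I*x)\big)' .$$
Then $\int_0^Ag_Iu_I\,da=Y$, $u_I(0,t)=\int_0^Ag_Fu_F\,da$ and $(\partial_t+\partial_a)u_I=Ru_I$. So
$$I_d=I^*u_I,\qquad F_d=F^*u_F,\qquad P_d=\zeta_I+\Gamma-cN_{I_d}-R$$
is the required reference, provided that $\ln u_I$ is bounded and that $R$ exists and is bounded.

We first find $H$ such that $\sup x\le H\inf x$ on every interval of length $A$. As in Lemma 6.1, choose $n$, $l\ge0$ and $\varepsilon>0$ with $g_I^{*n}\ge\varepsilon$ on $[l,l+2A]$. For $s\ge nA$, put $W=\int_s^{s+A}x$ and $C=Q_+\|g_I\|_\infty$. Then, for $t\in[s+l+A,s+l+2A]$,
$$Q_-^n\,\varepsilon\,W\le x(t)\le Ce^{C(l+A)}\,W .$$
The lower bound follows by iterating the equation $n$ times. The upper bound follows from Gronwall's inequality, since $x(t)\le C(W+\int_{s+A}^tx)$ for $t\ge s+A$. This gives $H$ on all late intervals. Positivity and continuity handle the remaining ones.

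It follows that $|\ln(u_I/Y)|\le\ln H$. Finally, $g_I$ has bounded variation on $\mathbb R$, because $w$ and $I^*$ do. Hence $g_I*x$ is locally Lipschitz, and almost everywhere
$$|(g_I*x)'(t)|\le\operatorname{Var}(g_I)\sup_{[t-A,t]}x\le H\operatorname{Var}(g_I)\,(g_I*x)(t).$$
So $R$ is bounded. ∎

## Appendix B. The males in Theorem 4.5(3)

We use a standard fluctuation argument. Take $B$ as in Section 5 with $X=M$. By part (1), $\sup|\ln B|\le\kappa(\Delta(0))$ and $B(t)\to1$.

Let $\pi(a)=\exp(-\int_0^a\mu_M)$ for $a<A$, and $\pi(a)=0$ for $a\ge A$. For $q>0$ put
$$\Phi(q)=\gamma^*M^*(0)\int_0^A\pi(a)e^{-qa}\,da .$$
This function decreases, and $\Phi(\zeta_M)=\zeta_M$. On the other hand,
$$q\,\Phi(q)=\gamma^*M^*(0)\int_0^\infty\pi(\tau/q)\,e^{-\tau}\,d\tau$$
increases strictly. Hence $\varphi(s)=\max_\pm|\ln(\Phi(\zeta_Me^{\pm s})/\zeta_M)|$ is continuous and nondecreasing, and $\varphi(s)<s$ for $s>0$.

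Let $f=|\ln(N_M/N_M^*)|$ for $t\ge0$, and $f=0$ for $t<0$. By Section 5, $f$ is bounded and is continuous on $[0,\infty)$. Multiplying (5.1) by $\gamma^*M^*$ and integrating in age gives
$$f(t)\le\sup_{[t-A,t]}|\ln B|+\varphi\Big(\sup_{[t-A,t]}f\Big).\tag{B.1}$$
Therefore $\limsup f\le\varphi(\limsup f)$, so $f\to0$.

If $\kappa(\Delta(0))<\varepsilon-\varphi(\varepsilon)$, then $f(0)<\varepsilon$, and (B.1) excludes a first time at which $f=\varepsilon$. Finally, (5.1) gives
$$\Delta_M(t)\le\sup_{[t-A,t]}|\ln B|+A\zeta_M\Big(\exp\sup_{[t-A,t]}f-1\Big).$$
This proves both stability and convergence for $M$. ∎
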